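# SUBGOAL REPRESENTATIONS FROM THE SPECTRUM OF SLOW FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In goal-conditioned Hierarchical Reinforcement Learning (HRL), LESSON learns a subgoal space with a triplet loss that attracts states one step apart and repels states $c$ steps apart. This loss is motivated by slow feature analysis, but it is nonconvex and is not an eigenvalue problem. We ask whether the slow features of an environment nevertheless determine its optimum. They do in reversible, homogeneous environments, which include all lazy symmetric random walks on finite groups. We give a formula in the eigenvalues that matches the minimum of the squared loss within a factor $O(\log c)$, uniformly in the subgoal dimension and the number of states. For the unsquared loss we prove a two-sided Cheeger inequality and show that both of its ends occur. An explicit encoder achieves our upper bounds. At proportionally longer lags, it keeps its guarantee under any Markov policy with bounded importance weights, even one with drift. An encoder that is merely near-optimal can fail completely under such a change.

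## 1 INTRODUCTION

A goal-conditioned hierarchy needs a space in which the high level can set subgoals. Li et al. (2021) proposed LESSON, which learns this space from two time scales. The representation should move little during one low-level step, and it should move by at least a margin during the $c$ steps between high-level decisions. They found that two latent dimensions suffice on their navigation tasks, and that the representation can be reused on other tasks.

Their method is inspired by Slow Feature Analysis (SFA), whose solutions are eigenfunctions of the transition operator (Wiskott & Sejnowski, 2002; Sprekeler, 2011). However, their theorem concerns selecting coordinates for exploration and does not involve the triplet loss. This leaves a basic question: *do the slow features of an environment determine how small the LESSON loss can be, and can they be used to attain that value?* Existing spectral theories of contrastive learning do not answer it. Here the negative sample comes from the same trajectory as the anchor, the repulsion is a hinge, and the output dimension is fixed.

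We answer the question for reversible environments whose slow features are spread evenly over the states. The answer depends on one curve: the average lag-$c$ autocorrelation of all features below a given rate of change. We show that (1) this curve determines the optimal squared loss in every dimension up to one logarithm, and bounds the unsquared loss on both sides; (2) an encoder built from nested bands of slow features achieves the upper bound; and (3) this encoder transfers to other policies, which near-optimality alone does not ensure.

## 2 PRELIMINARIES

We model the replay buffer as a stationary Markov chain $(s_t)$ on a finite set $S$, with transition matrix $P$ and positive stationary distribution $\nu$. For an encoder $\phi:S\to\mathbb R^k$, an integer lag $c\ge1$ and $p\in\{1,2\}$, the slowness loss and its optimum are

$$L(\phi)=\mathbb E\|\phi(s_1)-\phi(s_0)\|^p+\mathbb E\big(1-\|\phi(s_c)-\phi(s_0)\|^p\big)_+,\qquad \ell_k=\inf_\phi L(\phi).\tag{1}$$

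Li et al. (2021) display the loss with $p=1$ and describe it in words as a squared difference, so we treat both versions. A margin $m$ in place of $1$ only rescales $\phi$ and multiplies the optimum by $m$.

When $P$ is reversible, it has an orthonormal eigenbasis $f_1,f_2,\dots$ in $L^2(\nu)$, with eigenvalues $1=\lambda_1\ge\lambda_2\ge\cdots$. These are the *slow features*. Feature $f_i$ has rate of change

$$\mu_i=1-\lambda_i=\tfrac12\mathbb E(f_i(s_1)-f_i(s_0))^2$$

and lag-$c$ autocorrelation $\lambda_i^c$.

## 3 METHOD

We first turn a band of slow features into a similarity between states. We then combine several bands into a $k$-dimensional encoder.

### 3.1 Bands of Slow Features

For $\theta>0$, let $N(\theta)$ count the indices with $\mu_i\le\theta$, and let $F_\theta(s)=(f_i(s))_{i\le N(\theta)}$. Define

$$\psi_\theta(s)=\frac{F_\theta(s)\otimes F_\theta(s)}{\|F_\theta(s)\|^2},\qquad \kappa_\theta(s,s')=\langle\psi_\theta(s),\psi_\theta(s')\rangle.\tag{2}$$

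Thus $\kappa_\theta$ is the squared cosine between two feature vectors. A wider band distinguishes more states, but it changes faster.

### 3.2 Building Subgoal Representations

Projecting to a few dimensions makes unrelated states collide. To make collisions rare, Algorithm 1 adds narrower bands at larger amplitudes, which their slowness makes affordable.

**Algorithm 1** Band encoder

1. **Input:** dimension $k$, exponent $p$, level $\varepsilon\in(0,1]$.
2. Set $J=\lceil k^{-1}\log_2(1/\varepsilon)\rceil$ and $\theta_j=\varepsilon^{2/p}4^{-j}$ for $0\le j\le J$.
3. Concatenate $\Psi(s)=(2^j\psi_{\theta_j}(s))_{j=0}^J$.
4. Draw a matrix $G$ with $k$ rows and independent standard Gaussian entries.
5. **Return:** $\phi(s)=4k^{-1/2}G\Psi(s)$.

## 4 THE OPTIMAL LOSS FROM THE SPECTRUM

We define the spectral quantities, state our assumptions, and then give the main theorems.

### 4.1 Definitions and Assumptions

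**Definition 1** (Persistence). *The persistence of the band $[0,\theta]$ is*

$$r(\theta)=\frac1{N(\theta)}\sum_{i\le N(\theta)}\lambda_i^c.$$

**Definition 2** (Spectral Loss). *With $a=k/(k+p)$, let*

$$\underline\sigma=\sup_{\theta>0}r(\theta)^{1-a}\min\{\theta,r(\theta)\}^a,\qquad \overline\sigma=\sup_{\theta>0}r(\theta)^{1-a}\min\{\theta^{p/2},r(\theta)\}^a.\tag{3}$$

We make two assumptions throughout.

(a) The chain is reversible and lazy: $P(s,s)\ge1/2$ for all $s$.

(b) The chain is *$B$-homogeneous*: $N(\theta)/B\le\|F_\theta(s)\|^2\le BN(\theta)$ for all $s$ and $\theta>0$.

By (a), all eigenvalues lie in $[0,1]$, so $r$ is nonincreasing with values in $(0,1]$. For $p=2$ the two quantities in Eq. 3 coincide, and we write $\sigma$. For $p=1$ we have $\underline\sigma\le\overline\sigma\le\sqrt{\underline\sigma}$. Since $r(1/(2c))\ge1/2$, we always have

$$\underline\sigma\ge\tfrac12c^{-a}.\tag{4}$$

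The mean of $\|F_\theta\|^2$ is $N(\theta)$. Hence (b) holds with $B=1$ whenever the symmetries of the chain act transitively. This covers symmetric walks with i.i.d. increments on any finite group, the finite counterpart of the exploration model of Li et al. (2021). It requires no independence between coordinates. Corollary 1 covers environments such as rooms with walls.

Some assumption like (b) is necessary. Adding many absorbing states of negligible total mass drives $r$ to $1$ and hardly changes $\ell_k$.

### 4.2 Optimality and Implications

**Theorem 1.** *Let $\Lambda=1+\ln c$. For all $k,c\ge1$ and $p\in\{1,2\}$,*

$$\frac{\underline\sigma}{132\,B\min\{k,\Lambda\}}\ \le\ \ell_k\ \le\ 134\,B\Big(1+\frac\Lambda k\Big)\overline\sigma.\tag{5}$$

*The expected loss of the band encoder with $\varepsilon=\overline\sigma$ satisfies the upper bound. For $p=2$, the ratio of the two bounds is $O(B^2\Lambda)$.*

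*Proof sketch.* Orthogonality of the slow features makes $\kappa_\theta$ an operator of small norm. A trace inequality then bounds its mean at lag $c$ by $Br(\theta)$, and summing over bands gives the upper bound. Conversely, any good encoder defines a slowly varying Gaussian similarity. Multiplying the slow part of $P^c$ entrywise by this similarity preserves its trace and keeps it slow, but leaves it with a small norm. The product must therefore occupy many slow eigenfunctions, which forces $r$ to be small. Using every width of the Gaussian gives the lower bound. Appendix A contains the full proof.

The theorem says that a good subgoal space exists when features that decorrelate within $c$ steps dominate a slow band. The $k$ slowest features alone are not enough. For example, attach to the state a register with more than $k$ values that never changes. This leaves $r$ unchanged, yet every function of the $k$ slowest features now has loss $1$.

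The formula also shows how many subgoal dimensions are useful.

**Corollary 1.** *Let $p=2$. Suppose that, for some $d>0$ and $T\ge c$, a lazy reversible chain satisfies $P^t(s,s)/\nu(s)\asymp\max\{1,(T/t)^{d/2}\}$ for all $s$ and $t\ge1$. Then $B=O(1)$ and*

$$\sigma\asymp c^{-d'/(d'+2)},\qquad d'=\min\{k,d\}.$$

*The constants depend only on $d$ and the constants in the hypothesis.*

Up to a logarithm, the optimum is therefore $c^{-1/3}$ on a long chain. In a large square room it is $c^{-1/2}$ for every $k\ge2$. The dimension $d$ need not be an integer.

We next change the policy. Call another stationary chain $(P',\nu')$ on $S$ a *$K$-reweighting* if

$$K^{-1}\nu(s)P(s,s')\le\nu'(s)P'(s,s')\le K\nu(s)P(s,s')\quad\text{for all }s,s'.\tag{6}$$

This holds for two policies in one MDP whose stationary state–action distributions agree within a factor $K$. The new chain need not be reversible or homogeneous.

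**Theorem 2.** *Build the band encoder from $P$ with $\varepsilon=\overline\sigma$. For every $K$-reweighting and every lag $c'\ge4K^2c$, its loss on the new chain at lag $c'$, averaged over $G$, is at most*

$$134\,KB(1+\Lambda/k)\,\overline\sigma.$$

*Proof sketch.* The lag-$c$ estimate uses only the trace and norm of $\kappa_\theta$ and the singular values of the transition operator. Eq. 6 controls all of these. See Appendix A.4.

## 5 RELATED WORK

SFA, proto-value functions and Laplacian representations lead to the same eigenfunctions under suitable choices of graph (Mahadevan & Maggioni, 2007; Sprekeler, 2011; Wu et al., 2019). HaoChen et al. (2021) designed a quadratic contrastive loss with independent negatives whose minimizers are spectral. Balestriero & LeCun (2022) related other self-supervised objectives to spectral embeddings. Recent identifiability theorems use a constraint on the output distribution (Klindt et al., 2026; Nicollier et al., 2026). Gulati & Nemenman (2026) argued that negatives from the same trajectory act as a temporal filter. Theorem 1 makes that picture quantitative for Eq. 1. To our knowledge, it is the first two-sided spectral estimate of the global optimum of this loss.

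The closest mathematical results relate many small Laplacian eigenvalues to small sets with little boundary (Arora et al., 2010; Louis et al., 2012; Lee et al., 2014). There, smallness is measured by the stationary distribution. For an irreducible chain this corresponds to $c=\infty$, where $r(\theta)=1/N(\theta)$. Our Lemmas 1 and 2 give both directions at every finite lag, including lags far below the mixing time. They are stated for similarities rather than sets, and they lose no factor depending on $N(\theta)$.

Several ingredients are borrowed. Normalizing a spectral embedding goes back to Ng et al. (2001), and the row-sum bound in Lemma 1 is the spreading argument of Lee et al. (2014). Summing embeddings over scales follows Assouad (1983). The modulated trial functions behind Lemma 2 recall Kröger (1992). Theorem 2 uses eigenvalue comparison (Diaconis & Saloff-Coste, 1993) and the multiplicative reversiblization of Fill (1991). Quantities determined by the spectrum tend to be robust to reweighting, while other mixing quantities can be sensitive to it (Hermon & Kozma, 2024). Section 6.2 exhibits a similar contrast for representations.

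## 6 EXAMPLES

We give two constructions that mark the limits of the theorems. Their proofs are in Appendix B. Constants in this section may depend on $k$.

### 6.1 Didactic Example: A Torus and Nested Rooms

Let $S=\{0,\dots,2^n-1\}^k$ and $c=4^n$. The *torus* is the lazy nearest-neighbor walk with periodic boundaries. In *nested rooms*, for each $1\le j\le n$, the agent jumps with probability $4^{-j}$ to a uniform point of its dyadic cube of side $2^j$. Otherwise it stays put. Both chains have $B=1$.

**Proposition 1.** *Both chains have $\mu_i\asymp(i-1)^{2/k}/c$. Their optimal losses are as follows.*

| | Torus | Nested rooms |
|---|---|---|
| $p=2$ | $\ell_k\asymp\sigma\asymp c^{-k/(k+2)}$ | $\ell_k\gtrsim\sigma(\log c)^{k/(k+2)}$ |
| $p=1$ | $\ell_k\asymp\overline\sigma\asymp c^{-k/(2k+2)}$ | $\ell_k\asymp\underline\sigma\asymp c^{-k/(k+2)}$ |

Thus Theorem 1 must lose some power of $\log c$ for $p=2$. For $p=1$, both ends of the inequality occur for spectra that agree up to constants.

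### 6.2 Transferability of Representations

Theorem 2 does not extend to all near-optimal encoders. An arbitrarily small bias can bring the agent back, exactly one lag later, to a feature that has had no time to change.

**Proposition 2.** *Fix $k$, $p$, $K>1$ and an integer $t\ge1$. As $c\to\infty$, there are environments with $B=1$, $K$-reweightings of them, and encoders $\phi$ such that $L(\phi)=o(\log c)\,\ell_k$, while the loss of $\phi$ on the reweighted chain at lag $tc$ is at least $1-o(1)$.*

A constant encoder has loss $1$, so nothing of the guarantee survives.

## 7 CONCLUSION

In reversible homogeneous environments, the spectrum of slow features determines the optimal squared LESSON loss up to a logarithm and bounds the unsquared loss on both sides. Bands of slow features give an encoder that achieves the upper bound and tolerates changes of policy. These results concern the population loss, not task return, and the encoder may require many eigenfunctions. For fixed $k$ and $p=2$, the worst-case power of the logarithm lies between $k/(k+2)$ and $1$. Its exact value remains open.

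## A PROOFS

We identify a symmetric kernel $A(s,s')$ with the operator $f\mapsto\sum_{s'}A(\cdot,s')f(s')\nu(s')$ on $L^2(\nu)$. Then

$$\operatorname{tr}(AP^t)=\mathbb EA(s_0,s_t).$$

If $A$ has nonnegative entries, its norm is at most its largest row sum, $\max_s\sum_{s'}A(s,s')\nu(s')$. We use three standard facts.

- **(F1)** The entrywise product of positive semidefinite (PSD) kernels is PSD. This is Schur's product theorem.
- **(F2)** Let $\tau_i(\cdot)$ denote singular values in decreasing order. For square matrices, $|\operatorname{tr}(AT)|\le\sum_i\tau_i(A)\tau_i(T)$. Also $\sum_{i\le N}\tau_i(T^n)\le\sum_{i\le N}\tau_i(T)^n$ for all $N,n\ge1$ (Horn & Johnson, 1991, Section 3.3).
- **(F3)** A standard Gaussian vector $g\in\mathbb R^k$ satisfies $\Pr(\|g\|\le x\sqrt k)\le(x^2e^{1-x^2})^{k/2}\le(2x)^k$ for $0<x<1$. This is the chi-square Chernoff bound, as in Dasgupta & Gupta (2003).

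A *similarity* is a PSD kernel $\kappa$ with values in $[0,1]$ and unit diagonal. It has trace $1$. Put

$$\alpha(\kappa)=\mathbb E[1-\kappa(s_0,s_1)],\qquad\beta(\kappa)=\mathbb E\,\kappa(s_0,s_c).$$

### A.1 Similarities and Persistence

**Lemma 1.** *The kernel $\kappa_\theta$ is a similarity with row sums at most $B/N(\theta)$. It satisfies $\alpha(\kappa_\theta)\le2B\theta$ and $\beta(\kappa_\theta)\le Br(\theta)$.*

*Proof.* Write $F=F_\theta$ and $N=N(\theta)$. By Eq. 2, $\kappa_\theta$ is a similarity. If $x$ is the cosine between $F(s)$ and $F(s')$, then

$$\|F(s)-F(s')\|^2\ge2\|F(s)\|\|F(s')\|(1-x)\ge\frac NB(1-x^2).$$

Since $\mathbb E\|F(s_0)-F(s_1)\|^2=2\sum_{i\le N}\mu_i\le2N\theta$, the bound on $\alpha$ follows.

Orthonormality gives $\sum_{s'}\langle F(s),F(s')\rangle^2\nu(s')=\|F(s)\|^2$. Together with $\|F(s')\|^2\ge N/B$, this bounds the row sums by $B/N$.

The eigenvalues of $\kappa_\theta$ thus lie in $[0,B/N]$ and sum to $1$. Since $B\ge1$, the sum of the largest $j$ of them is at most $(B/N)\min\{j,N\}$. Summation by parts in (F2) gives, for every operator $T$,

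$$|\operatorname{tr}(\kappa_\theta T)|\le\frac BN\sum_{i\le N}\tau_i(T).\tag{7}$$

Taking $T=P^c$ proves the bound on $\beta$. ∎

**Lemma 2.** *If $\kappa$ is any similarity and $\alpha(\kappa)\le\alpha$ with $\alpha>0$, then $r(8B\alpha)\le33B\,\beta(\kappa)$.*

*Proof.* Since $\alpha(\kappa)\le1$ and $r$ is nonincreasing, we may assume $\alpha\le1$. Write $\beta=\beta(\kappa)$, which is positive by laziness, and $N=N(8B\alpha)$.

The numbers $w_i=\langle f_i,\kappa f_i\rangle$ form a probability vector with $\sum_iw_i\lambda_i\ge1-\alpha$. By Jensen's inequality,

$$\beta=\sum_iw_i\lambda_i^c\ge(1-\alpha)^c.\tag{8}$$

Define

$$H(s,s')=\sum_{\mu_i\le\alpha}\lambda_i^cf_i(s)f_i(s'),\qquad Z=\operatorname{tr}H,\qquad W(s,s')=H(s,s')\kappa(s,s').$$

The kernel $H$ is a nonnegative combination of the kernels $\langle F_\theta(s),F_\theta(s')\rangle$. Assumption (b) therefore gives $H(s,s)\le BZ$, and hence $|H(s,s')|\le BZ$. By (F1), $W$ is PSD. Its trace is $Z$.

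First, most of this trace lies in the slow band. Indeed,

$$\sum_i\mu_i\langle f_i,Wf_i\rangle=\operatorname{tr}(H(I-P))+\mathbb E\big[H(s_0,s_1)(1-\kappa(s_0,s_1))\big]\le2B\alpha Z.$$

Since $\mu_i>8B\alpha$ for $i>N$, we obtain

$$\sum_{i\le N}\langle f_i,Wf_i\rangle\ge\tfrac34Z.\tag{9}$$

Next, $W$ has small norm away from a small set. Let

$$U=\Big\{s:\sum_{s'}P^c(s,s')\kappa(s,s')\le8B\beta\Big\}.$$

Markov's inequality gives $\nu(S\setminus U)\le1/(8B)$. So the restriction of $W$ to $S\setminus U$ has trace at most $Z/8$.

The kernel of $P^c$ is $P^c(s,s')/\nu(s')$, and subtracting $H$ from it leaves a PSD kernel. By (F1), $W$ is at most $P^c(s,s')\kappa(s,s')/\nu(s')$ in the PSD order. The row-sum bound shows that the restriction of $W$ to $U$ has norm at most $8B\beta$.

Finally, because $W$ is PSD,

$$\langle f,Wf\rangle\le2\langle1_Uf,W1_Uf\rangle+2\langle1_{S\setminus U}f,W1_{S\setminus U}f\rangle.$$

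Summing over $f_1,\dots,f_N$ and using Eq. 9 gives $\frac34Z\le16B\beta N+\frac14Z$. Thus $Z\le32B\beta N$. By Eq. 8,

$$r(8B\alpha)\le Z/N+(1-\alpha)^c\le33B\beta.\qquad∎$$

### A.2 Lower Bound in Theorem 1

Let $\phi$ have loss $\varepsilon$, and write $\Delta_t=\phi(s_t)-\phi(s_0)$ and $V=\mathbb E\|\Delta_1\|^p$. Minkowski's inequality gives $\mathbb E\|\Delta_c\|^p\le c^pV$, so

$$\varepsilon\ge V+(1-c^pV)_+\ge c^{-2}.$$

The hinge term also gives $\Pr(\|\Delta_c\|\le1/2)\le2\varepsilon$.

For $R>0$, consider the similarity $\exp(-\|\phi(s)-\phi(s')\|^2/R^2)$, and denote its two parameters by $\alpha_R$ and $\beta_R$. Since $1-e^{-x^2}\le x^p$ for $x\ge0$, we have $\alpha_R\le\varepsilon R^{-p}$. The Fourier representation of the Gaussian gives

$$\beta_R=\Big(\frac{R^2}{4\pi}\Big)^{k/2}\int_{\mathbb R^k}e^{-R^2\|\xi\|^2/4}\,\mathbb Ee^{\mathrm i\langle\xi,\Delta_c\rangle}\,d\xi.$$

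The expectation is the quadratic form of $P^c$ at the function $e^{\mathrm i\langle\xi,\phi\rangle}$, so it is nonnegative. Consequently $\beta_R/R^k$ is nonincreasing in $R$.

Set $h=\min\{k,\Lambda\}\ge1$ and fix $R=(16h)^{-1/2}$. For $x>1/2$ we have $e^{-x^2/R^2}\le e^{-3h}e^{-x^2/(2R)^2}$. Therefore

$$\beta_R\le2\varepsilon+e^{-3h}\beta_{2R}\le2\varepsilon+e^{-3h}\min\{1,2^k\beta_R\}.$$

If $h=k$, the last term is at most $\beta_R/2$. If $h=\Lambda$, it is at most $c^{-3}\le\varepsilon$. In both cases $\beta_R\le4\varepsilon$. For every $x\ge1$ it follows that

$$\alpha_{xR}\le16h\varepsilon x^{-p},\qquad\beta_{xR}\le4\varepsilon x^k.$$

Put $\delta=132Bh\varepsilon$. Lemma 2 and monotonicity of $r$ give

$$r(\delta x^{-p})\le\delta x^k\qquad(x\ge1).$$

If $\theta\le\delta$, write $\theta=\delta x^{-p}$. Then $r(\theta)^{1-a}\theta^a\le\delta$, because $k(1-a)=pa$. If $\theta>\delta$, then $r(\theta)\le r(\delta)\le\delta$. Hence $\underline\sigma\le\delta$, as required. ∎

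### A.3 Upper Bound in Theorem 1

Run Algorithm 1 with $\varepsilon=\overline\sigma$, and write $\kappa_j=\kappa_{\theta_j}$. We first note that

$$r(\theta_j)\le\varepsilon2^{jk}.\tag{10}$$

Otherwise $r(\theta_j)>\varepsilon2^{jk}\ge\varepsilon2^{-jp}=\theta_j^{p/2}$. The expression defining $\overline\sigma$ would then exceed $(\varepsilon2^{jk})^{1-a}(\varepsilon2^{-jp})^a=\varepsilon$ at $\theta_j$, a contradiction.

For the first term of the loss, every pair of states satisfies

$$\mathbb E_G\|\phi(s)-\phi(s')\|^2=32\sum_{j=0}^J4^j(1-\kappa_j(s,s')).$$

By Lemma 1, the mean of this quantity over $(s_0,s_1)$ is at most $64B(J+1)\varepsilon^{2/p}$. Jensen's inequality bounds the expected first term by $64B(J+1)\varepsilon$.

For the hinge, fix $s,s'$. Let $j\le J$ be the largest index with $\kappa_j(s,s')\le1/2$, and set $j=-1$ if there is none. If $j\ge0$, then $\|\Psi(s)-\Psi(s')\|\ge2^j$, and (F3) gives

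$$\Pr\nolimits_G(\|\phi(s)-\phi(s')\|<1)\le2^{-(j+1)k}.$$

This bound is trivial for $j=-1$. If $j=J$, it is at most $\varepsilon$. If $j<J$, then $\kappa_{j+1}(s,s')>1/2$. In all cases,

$$\Pr\nolimits_G(\|\phi(s)-\phi(s')\|<1)\le\varepsilon+2\sum_{i=0}^J2^{-ik}\kappa_i(s,s').\tag{11}$$

By Lemma 1 and Eq. 10, the expected hinge is at most $\varepsilon+2B(J+1)\varepsilon$. The expected loss is thus at most $67B(J+1)\varepsilon$. Finally, Eq. 4 gives

$$J+1\le2+k^{-1}\log_2(2c)\le2(1+\Lambda/k).\qquad∎$$

### A.4 Proof of Theorem 2

By Eq. 6, the first term of the loss grows by at most a factor $K$. It remains to bound the expected hinge by $3KB(J+1)\varepsilon$. This is trivial if $\varepsilon>1/2$, so we may assume that every $\theta_j\le1/2$.

For any real function $f$, stationarity gives

$$\|f\|_{\nu'}^2-\|P'f\|_{\nu'}^2=\sum_s\min_{z\in\mathbb R}\sum_{s'}\nu'(s)P'(s,s')(f(s')-z)^2\ge K^{-1}\big(\|f\|_\nu^2-\|Pf\|_\nu^2\big).$$

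Summing Eq. 6 over $s'$ gives $\nu'\le K\nu$. Let $\tau_i$ be the singular values of $P'$ on $L^2(\nu')$. The min–max principle yields

$$1-\tau_i^2\ge K^{-2}(1-\lambda_i^2)\ge K^{-2}\mu_i.$$

Whenever $\mu_i\le1/2$, it follows that

$$\tau_i^{c'}\le e^{-c'\mu_i/(2K^2)}\le e^{-2c\mu_i}\le\lambda_i^c.$$

As an operator on $L^2(\nu')$, the kernel $\kappa_j$ is PSD, has trace $1$, and has norm at most $KB/N(\theta_j)$. The argument for Eq. 7 and the second part of (F2) give, on the new chain,

$$\mathbb E'\kappa_j(s_0,s_{c'})\le\frac{KB}{N(\theta_j)}\sum_{i\le N(\theta_j)}\tau_i^{c'}\le KB\,r(\theta_j).$$

Eqs. 10 and 11 now give the required bound on the hinge. ∎

## B DETAILS OF THE EXAMPLES

### B.1 Proof of Corollary 1

Fix $s$, and let $q_t=P^t(s,s)/\nu(s)=\sum_i\lambda_i^tf_i(s)^2$. For $\theta\le1/2$, take $t=\lfloor1/(2\theta)\rfloor$, so that $1/4\le t\theta\le1/2$. For every integer $A\ge1$,

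$$q_{At}-e^{-(A-1)/4}q_t\le\|F_\theta(s)\|^2\le2q_t.$$

The hypothesis gives $q_{At}\gtrsim A^{-d/2}q_t$. A large constant $A$ therefore makes both sides comparable to $q_t$. For $\theta>1/2$, use $\|F_{1/2}(s)\|^2\le\|F_\theta(s)\|^2\le1/\nu(s)\le2q_1$.

It follows that $B=O(1)$ and that $N(\theta)\asymp\max\{1,(T\theta)^{d/2}\}$ on $(0,1]$. For $\theta\le1/(2c)$ we have $r(\theta)\ge1/2$. For larger $\theta$,

$$\frac{N(1/(2c))}{2N(\theta)}\le r(\theta)\le\frac{\operatorname{tr}P^c}{N(\theta)}.$$

Since $\operatorname{tr}P^c\asymp(T/c)^{d/2}$, we conclude that

$$r(\theta)\asymp\min\{1,(c\theta)^{-d/2}\}\qquad(0<\theta\le1).\tag{12}$$

Values $\theta>1$ contribute nothing further to Eq. 3. After substituting Eq. 12, the expression defining $\sigma$ is a piecewise power of $\theta$. Its maximum is at one of the breakpoints $1/c$ and $c^{-d/(d+2)}$, where its values are $c^{-k/(k+2)}$ and $c^{-d/(d+2)}$. ∎

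### B.2 Proof of Proposition 1

*Spectra.* On the torus, the frequency $z\in(-2^{n-1},2^{n-1}]^k\cap\mathbb Z^k$ has rate

$$\frac1{2k}\sum_i\big(1-\cos(2\pi z_i/2^n)\big)\asymp\|z\|^2/c.$$

For nested rooms, let $E_j$ average over dyadic cubes of side $2^j$. Then $I-P=\sum_{j=1}^n4^{-j}(I-E_j)$. The range of $E_{j-1}-E_j$ has dimension $(2^k-1)2^{k(n-j)}$ and rate $\sum_{i=j}^n4^{-i}\asymp4^{-j}$.

In both cases $\mu_i\asymp(i-1)^{2/k}/c$ and $\operatorname{tr}P^c\asymp1$. Thus Eq. 12 holds with $d=k$, and evaluating Eq. 3 at its breakpoints gives the stated spectral losses.

*Upper bounds.* The kernel of $P^c$ is PSD with constant diagonal $\operatorname{tr}P^c$. Hence $P^c(s,s')\lesssim\nu(s')$ in both chains.

On the torus, let the $i$-th coordinate of $\phi$ be $\gamma$ times the cyclic distance from the $i$-th coordinate of the state to $0$, where $\gamma\le1$. Its loss is $O(\gamma^p+(c\gamma^2)^{-k/2})$. Taking $\gamma=c^{-k/(2k+2p)}$ gives $O(\overline\sigma)$ for both values of $p$.

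In nested rooms with $p=1$, take $\phi(s)=\lfloor s/2^j\rfloor$ coordinatewise. The first term is at most $\sqrt k\sum_{i>j}4^{-i}2^{i-j}=O(4^{-j})$, and the hinge is $O(2^{-k(n-j)})$. Taking $j=\lfloor nk/(k+2)\rfloor$ gives $O(\underline\sigma)$.

*Lower bounds.* Theorem 1 covers the torus with $p=2$ and nested rooms with $p=1$. For the other two cases, let $\phi$ have loss $\varepsilon$. Since $P^c$ is PSD and fixes constants, every partition of $S$ satisfies

$$\Pr(s_0,s_c\text{ lie in one cell})=\sum_A\langle1_A,P^c1_A\rangle\ge\sum_A\nu(A)^2.\tag{13}$$

Consider the torus with $p=1$. The function $z\mapsto\mathbb E\|\phi(s_0+z)-\phi(s_0)\|$ is subadditive and is at most $2k\varepsilon$ on unit steps. The increment $s_c-s_0$ is independent of $s_0$. By Jensen's inequality, the hinge is at least half the probability that $s_0$ and $s_c$ are within graph distance $1/(4k\varepsilon)$.

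The torus can be partitioned into $O(1+(\sqrt c\,\varepsilon)^k)$ cells of at most that diameter. Eq. 13 gives $\varepsilon\,(1+(\sqrt c\,\varepsilon)^k)\gtrsim1$, so $\varepsilon\gtrsim c^{-k/(2k+2)}$.

Now consider nested rooms with $p=2$. Put $v_j=\mathbb E\|\phi-E_j\phi\|^2$, so that the first term of the loss equals $2\sum_j4^{-j}v_j$. Partition each dyadic cube of side $2^j$ according to a latent grid with cells of diameter $1/2$.

At least half of the mass has $\|\phi-E_j\phi\|^2\le2v_j$, and it occupies $O(2^{k(n-j)}(1+v_j)^{k/2})$ cells. Eq. 13 and Cauchy–Schwarz give

$$1+v_j\gtrsim4^{j-n}\varepsilon^{-2/k}.$$

We may assume that $n$ is large and $\varepsilon\le c^{-1/4}$, since otherwise the claim is immediate. Then $v_j\gtrsim4^{j-n}\varepsilon^{-2/k}$ for at least $n/(2k)-O(1)$ values of $j$. Summing gives $\varepsilon\gtrsim(n/c)\varepsilon^{-2/k}$, that is, $\varepsilon\gtrsim(n/c)^{k/(k+2)}$. ∎

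### B.3 Proof of Proposition 2

Constants here may depend on $k$, $K$ and $t$. Set

$$n=\lceil\ln c\rceil,\quad u=\lceil n\ln n\rceil,\quad b=u^4,\quad M=u^5,\quad q=\lceil(c/u)^{1/(k+p)}\rceil,$$

and let $\delta=1-1/K$ and $D=M/(2\delta t)$.

*Environment.* A state consists of a position $x\in\mathbb Z_M$ and a label in $\{1,\dots,q\}^k$ at every site. In one step, the position moves by $+1$ or by $-1$, each with probability $D/c$. With probability $n/c$, all labels within distance $2b$ of $x$ are instead resampled independently and uniformly. Otherwise nothing changes.

For large $c$, this chain is lazy and symmetric. Rotations and permutations of labels act transitively, so $B=1$. Let $\phi$ display the label at site $b\lfloor x/b\rfloor$, and let $y$ be the site displayed at time $0$.

*Original loss.* In one step, $\phi$ changes with probability at most $2D/(bc)+n/c=O(u/c)$, and by at most $\sqrt k\,q$.

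By the maximal form of Bernstein's inequality, the position stays within $b$ of its start for $c$ steps, except with probability $e^{-\Omega(u^3)}\le1/c$. Some resampling occurs, except with probability $e^{-n}\le1/c$. On these two events the label at $y$ is erased, so the final and initial displays agree with conditional probability $q^{-k}$. Distinct labels are at distance at least $1$. Hence

$$L(\phi)=O(uq^p/c+q^{-k}+1/c)=O((u/c)^a).$$

Theorem 1 and Eq. 4 give $\ell_k\gtrsim c^{-a}$. Since $a<1$, the ratio $L(\phi)/\ell_k$ is $O(u^a)=o(\log c)$.

*Reweighted loss.* Change the two move probabilities to $(1\pm\delta)D/c$. The uniform distribution remains stationary, and Eq. 6 holds.

The mean displacement over $tc$ steps is now exactly $M$, and its variance is $O(M)$. By Kolmogorov's inequality, the position stays within $b/u$ of its mean path, except with probability $O(Mu^2/b^2)=O(1/u)$. The start is farther than $b/u$ from both ends of its block, except with probability $O(1/u)$. On these events, the site displayed at time $tc$ is again $y$.

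Moreover, the position can then be within $2b$ of $y$ only when its mean path is within $3b$ of $y$. Given the start, this is a fixed set of $O(c/u)$ times. The probability of a resampling at any of those times is $O(n/u)=o(1)$.

Thus $\phi(s_{tc})=\phi(s_0)$ with probability $1-o(1)$, and the hinge term is $1-o(1)$. ∎
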